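\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\title{The sample complexity of joint random purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

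\begin{document}
\maketitle

\begin{abstract}
Lowe and Tan showed that two unknown quantum states can be jointly reduced in dimension, but cannot be jointly purified exactly and without spare copies. We determine the price of getting around this obstruction. For two states of rank at most $r\geq 2$, preparing $n$ pairs of canonical purifications in a common random basis, to sufficiently small infidelity $\eps$, takes $\Theta(nr^2/\eps)$ copies in every ambient dimension. Thus random purification, which is free for one state, is as expensive for two as tomography in the reduced dimension.

When $n\geq r$, the same lower bound holds for every choice of purifications whose purifying registers carry the transposed input states in a common basis. If the transpose is dropped, then for $r\geq 3$ and $n\geq 2$ no finite number of copies brings the worst-case error below an absolute constant. Finally, the two marginal conditions in the no-go theorem of Lowe and Tan can be met exactly if and only if at least $2n$ copies of each state are supplied.
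\end{abstract}

\section{Introduction}
Classical records are easy to duplicate under a pseudonym. Given samples from a distribution, one can draw a random relabeling $\bm\pi$ and write $\bm\pi(i)$ next to every sample $i$. A second distribution causes no difficulty, since the same $\bm\pi$ can be used again. The pseudonyms then retain everything about how the two distributions are related, and no sample has been used up.

For a single quantum state, the random purification channel of Tang, Wright, and Zhandry~\cite{TWZ25} plays a similar role. It turns $n$ copies of a mixed state into $n$ copies of one purification, with a Haar-random unitary on the purifying register in place of $\bm\pi$. This reduces mixed state problems to pure state ones, and has given sample-optimal algorithms for tomography~\cite{PSTW25} and cloning~\cite{FGSS26,JSO26}.

For two states, Lowe and Tan~\cite{LT26} found that only half of the classical picture survives. Their random dimension reduction channel produces the pseudonyms: it maps $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ to copies of the same two states, written in a common random basis of a small space. However, they prove that no channel can produce this output while also retaining the input. Their argument concerns exact channels with no spare copies, so it leaves open whether joint purification is expensive or only slightly out of reach. In this work we find its cost up to a constant factor.

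\subsection{Our results}
\paragraph{Joint random purification.}
Let $\rho,\sigma$ be states on $\C^d$ of rank at most $r\leq d$, and put $k=\min\{d,2r\}$. A \emph{frame} for $(\rho,\sigma)$ is an isometry $W\colon\C^k\to\C^d$ whose range contains both supports. For a matrix $X$ write $\ket X=\sum_{ij}X_{ij}\ket i_{\rA}\ket j_{\rB}$, where $\rA$ is the data register and $\rB$ is the purifying register. Then $\ket{\sqrt\rho\,W}$ and $\ket{\sqrt\sigma\,W}$ are the canonical purifications in the frame $W$. We define the \emph{joint random purification}
\begin{equation}\label{eq:target}
 J_n(\rho,\sigma)=\E_{\bm U\sim\mathrm U(k)}\Big[\proj{\sqrt\rho\,W\bm U}^{\otimes n}\otimes\proj{\sqrt\sigma\,W\bm U}^{\otimes n}\Big],
\end{equation}
which does not depend on $W$. Its data marginal is $\rho^{\otimes n}\otimes\sigma^{\otimes n}$, and its purifying marginal is the transpose of the output of dimension reduction. For $\rho=\sigma$ it is the usual random purification of $2n$ copies.

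\begin{theorem}[Sample complexity of joint purification]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that the following hold for all $2\leq r\leq d$ and $n\geq1$. For a channel $\mathcal N$ that receives $N$ copies of each state, let
\[
 F_{\min}(\mathcal N)=\min_{\rho,\sigma}F\big(\mathcal N(\rho^{\otimes N}\otimes\sigma^{\otimes N}),\,J_n(\rho,\sigma)\big),
\]
where the minimum is over states on $\C^d$ of rank at most $r$.
\begin{enumerate}
\item[(i)] For every $0<\eps<1$, some channel with $N=n+\lceil96nr^2/\eps\rceil$ has $F_{\min}\geq1-\eps$.
\item[(ii)] If $0<\eps\leq\eps_0$ and $F_{\min}\geq1-\eps$, then $N\geq c\,nr^2/\eps$.
\item[(iii)] Every channel satisfies $F_{\min}\leq C\big(\frac{N}{nr^2}+\frac1n+\frac1r\big)$.
\end{enumerate}
\end{theorem}

By part (iii), the fidelity tends to zero if $n,r\to\infty$ with $N=o(nr^2)$. The lower bounds hold even if $\sigma$ is known and commutes with $\rho$. The assumption $r\geq2$ is needed: two pure states are jointly unitarily equivalent to their transposes, so for $r=1$ one can keep $n$ copies of each and reduce the dimension of $n$ more. We take $\eps_0=10^{-9}$ throughout and do not optimize constants.

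We prove part (i) in Section~\ref{sec:upper}. The algorithm purifies the states separately, and then applies dimension reduction to the data registers of spare copies to learn how the two purifying registers should be rotated. Parts (ii) and (iii) are our main technical contribution and are proved in Section~\ref{sec:lower}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Required output & Implied by prior work & \textbf{This work}\\
\midrule
$J_n(\rho,\sigma)$, $r\geq2$ & $\widetilde\Omega(nr^2)$~\cite{Wan26}, $O(ndr/\eps)$~\cite{PSTW25} & $\Theta(nr^2/\eps)$\\
Any aligned pairs, $n\geq r\geq2$ & $O(ndr/\eps)$~\cite{PSTW25} & $\Theta(nr^2/\eps)$\\
Any untransposed pairs, $r\geq3$, $n\geq2$ & $N>n$ if $\eps=0$~\cite{LT26} & no finite $N$\\
The two marginals, exactly & $N>n$~\cite{LT26} & $N=2n$\\
\bottomrule
\end{tabular}
\caption{\label{tab:bounds}The number $N$ of copies of each state needed for $n$ output pairs. In the first three rows our bounds are for worst-case infidelity $0<\eps\leq\eps_0$.}
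\end{table}

Table~\ref{tab:bounds} compares these bounds with what can be deduced from earlier results. Tomography of both states~\cite{PSTW25} gives an upper bound that depends on $d$. In the other direction, $J_n(\rho,\sigma)$ determines $\tr(\sqrt\rho\sqrt\sigma)$ to within $O(1/\sqrt n)$, so Wang's lower bound for estimating the Hellinger distance~\cite{Wan26} implies $N=\widetilde\Omega(nr^2)$ at small error. That reduction misses the factor $1/\eps$ and loses logarithms. Logarithmic savings over $r^2$ do occur for estimation problems such as spectrum estimation~\cite{PSTW26}. Theorem~\ref{thm:main} shows that they do not occur here.

\paragraph{Other choices of purification.}
One might hope that the canonical purifications in \eqref{eq:target} are just an expensive choice. To allow others, call purifications $\psi,\phi\in\C^d\otimes\C^k$ of $\rho,\sigma$ an \emph{aligned pair} if, for some frame $W$,
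\begin{equation}\label{eq:aligned}
 \psi_{\rB}^{T}=W^\dagger\rho W\qquad\text{and}\qquad\phi_{\rB}^T=W^\dagger\sigma W .
\end{equation}
Call them an \emph{untransposed pair} if the same equations hold without the transposes, which is the convention for the purifying marginal in~\cite{LT26}. Both kinds exist for every $\rho$ and $\sigma$. We say that a channel \emph{prepares $n$ aligned pairs with error $\eps$} if, for all $\rho,\sigma$ of rank at most $r$, its output has fidelity at least $1-\eps$ with some mixture of states $\psi^{\otimes n}\otimes\phi^{\otimes n}$ over aligned pairs. The mixture may depend on $\rho,\sigma$ in any way. The definition for untransposed pairs is analogous.

\begin{theorem}[Arbitrary choices of purification]\label{thm:other}
There is an absolute constant $c>0$ such that, for $2\leq r\leq d$, $n\geq1$, and $0<\eps\leq\eps_0$:
\begin{enumerate}
\item[(i)] Preparing $n$ aligned pairs with error $\eps$ requires $N\geq c\,n\min\{n,r\}^2/\eps$ copies of each state.
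\item[(ii)] If $r\geq3$ and $n\geq2$, no channel prepares $n$ untransposed pairs with error $\eps$, for any finite $N$.
\end{enumerate}
\end{theorem}

The pairs in \eqref{eq:target} are aligned. So for $n\geq r$ the canonical choice is the cheapest one up to a constant, and the transpose in \eqref{eq:aligned} cannot in general be removed.

\paragraph{Matching only the marginals.}
The no-go theorem in~\cite[Section~3.3]{LT26} does not require the output to be a mixture of purifications. It constrains only the two marginals. We find exactly how far that statement can be extended.

\begin{theorem}[Sharp form of the no-go theorem]\label{thm:marginals}
Let $n\geq1$, and let $k$ be any integer with $2\leq k\leq d$. A channel with the following property exists if and only if $N\geq2n$. Whenever $\rho=W\rho_0W^\dagger$ and $\sigma=W\sigma_0W^\dagger$ for an isometry $W\colon\C^k\to\C^d$, its output on $\rho^{\otimes N}\otimes\sigma^{\otimes N}$ has data marginal $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ and purifying marginal
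\[
 \E_{\bm U\sim\nu}\big[(\bm U\rho_0\bm U^\dagger)^{\otimes n}\otimes(\bm U\sigma_0\bm U^\dagger)^{\otimes n}\big]
\]
for some probability measure $\nu$ on $\mathrm U(k)$, which may depend on the input.
\end{theorem}

Theorems~\ref{thm:other} and~\ref{thm:marginals} are proved in Section~\ref{sec:other}.

\subsection{Discussion}
The closest lower bounds in form are those for cloning and transposition. Fanizza, Grinko, Scharnhorst, and Spilecki~\cite{FGSS26} show that $n$ extra copies of $\rho$, or $n$ copies of $\rho^T$, cost $\Theta(ndr/\eps)$ samples. Jeon, Sohn, and Oh~\cite{JSO26} obtained the cloning bound independently. Like these works, we use normalized projectors as hard inputs. The transposition bound applies to canonical purification in a \emph{fixed} basis, and Utsumi, Nakata, Wang, and Takagi~\cite{UNWT25} use complex conjugation in a similar way to show that the Uhlmann transformation for such purifications must depend on $d$.

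In a random frame, discarding registers no longer gives a hard task. On our instances the data marginal is part of the input, and the purifying marginal is a fixed known state. The difficulty lies entirely in the correlations between them. We detect it with a commutator estimate in the spirit of Caves's bound on the noise of a phase-conjugating amplifier~\cite{Cav82}. To gain the factor $n$, we show that the estimate survives conditioning on all earlier output pairs having passed a test.

Three questions remain open.

\paragraph{Few aligned pairs.} For $n\ll r$, Theorem~\ref{thm:other}(i) does not match the upper bound. Purifications other than the canonical ones may be cheaper in this range.

\paragraph{Trace distance.} For error $\eps\leq\eps_0$ in trace distance from $J_n$, our arguments give $\Omega(nr^2/\eps)$ and $O(nr^2/\eps^2)$. We do not determine the dependence on $\eps$ in that metric.

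\paragraph{Spectral promises.} The proof of Theorem~\ref{thm:other} uses inputs with arbitrarily close eigenvalues. It would be interesting to know the cost when the eigenvalues are promised to be well separated.

\subsection{Notation}
Random variables are set in bold. We write $\psi$ for both a unit vector and its density matrix, and $\psi_{\rA},\psi_{\rB}$ for its marginals. The marginals of $\ket X$ are $XX^\dagger$ and $(X^\dagger X)^T$. The fidelity is $F(\omega,\omega')=\norm{\sqrt\omega\sqrt{\omega'}}_1^2$, and $\norm\cdot_2$ is the Frobenius norm. Matrix units are $e_{uv}=\ket u\!\bra v$, a bar denotes complex conjugation, and scalars in operator inequalities stand for multiples of the identity.

\section{Approximate joint purification}\label{sec:upper}
\subsection{Quantum information basics}
\paragraph{Distances.}
The root fidelity $\sqrt F$ is jointly concave. The purified distance $\sqrt{1-F}$ is a metric, does not increase under channels, and bounds the trace distance from above~\cite{Tom16}. If a measurement outcome has probabilities $p$ and $p'$ in the states $\omega$ and $\omega'$, then
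\begin{equation}\label{eq:events}
 |\sqrt p-\sqrt{p'}|\leq\sqrt{1-F(\omega,\omega')} .
\end{equation}
To see this, write $p=\sin^2\theta$ and $p'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$, and use $|\sin\theta-\sin\theta'|\leq\sin|\theta-\theta'|$.

We also use the Araki--Yamagami inequality~\cite{AY81}. For matrices $X,X'$ of the same shape,
\begin{equation}\label{eq:AY}
 \big\|\sqrt{XX^\dagger}-\sqrt{X'X'^\dagger}\big\|_2\leq\sqrt2\,\norm{X-X'}_2 .
\end{equation}

\paragraph{Three known procedures.}
\begin{itemize}
\item \emph{Random purification}~\cite{TWZ25}. There is a channel which, for every $\rho$ of rank at most $r$, maps $\rho^{\otimes N}$ to a mixture of states $\proj X^{\otimes N}$ with $X\in\C^{d\times r}$ and $XX^\dagger=\rho$.
\item \emph{Random dimension reduction}~\cite{LT26,YSM23}. For every $t$ there is a channel $\calR$ such that
\[
 \calR\big(W^{\otimes t}M(W^\dagger)^{\otimes t}\big)=\E_{\bm U\sim\mathrm U(k)}\bm U^{\otimes t}M(\bm U^\dagger)^{\otimes t}
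\]
for all isometries $W\colon\C^k\to\C^d$ and all operators $M$ on $(\C^k)^{\otimes t}$. By linearity, this remains true in the presence of a reference system.
\item \emph{Pure state tomography}~\cite{Hay98}; see also~\cite[Section~3.2]{LT26}. There is a measurement on $m$ copies of a unit vector $\psi\in\C^D$ whose outcome is a unit vector $\widehat{\bm\psi}$ with $\E|\braket{\widehat{\bm\psi}}{\psi}|^2=\frac{m+1}{m+D}\geq1-\frac Dm$.
\end{itemize}

\subsection{Defining the quantum channel}
Every $k\times r$ matrix $X$ has a \emph{polar factor}, meaning an isometry $A\colon\C^r\to\C^k$ with $XA^\dagger=\sqrt{XX^\dagger}$. This follows from the singular value decomposition, since $k\geq r$. Purifying two states separately and then applying a polar factor to a purifying register is also the starting point of the fidelity estimator in~\cite{UNWT25}. Here the factors are learned classically, after the dimension has been reduced.

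\begin{algorithm}[Joint random purification]\label{alg:main}
The input is $N=n+m$ copies of each of $\rho$ and $\sigma$.
\begin{enumerate}
\item Randomly purify the copies of $\rho$ and, separately, those of $\sigma$, with purifying dimension $r$. Set aside $n$ purified copies of each.
\item Apply $\calR$ jointly to the $2m$ data registers of the remaining copies.
\item Run pure state tomography on each of the two resulting groups of $m$ systems $\C^k\otimes\C^r$. View the outcomes as $k\times r$ matrices $\widehat X,\widehat Y$, with polar factors $A_X,A_Y$.
\item Apply $\overline{A_X}$ to the purifying register of each copy of $\rho$ that was set aside, and $\overline{A_Y}$ to that of each copy of $\sigma$. Output these $2n$ systems.
\end{enumerate}
\end{algorithm}

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix a frame $W$. After step 1 we have a mixture of states $\ket X^{\otimes N}\ket Y^{\otimes N}$ with $XX^\dagger=\rho$ and $YY^\dagger=\sigma$. We have $X=WW^\dagger X$ and $Y=WW^\dagger Y$. So after step 2 the state is a mixture of
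\[
 \ket X^{\otimes n}\ket Y^{\otimes n}\otimes\ket{UW^\dagger X}^{\otimes m}\ket{UW^\dagger Y}^{\otimes m},
\]
with $U$ Haar distributed. Fix $X,Y,U$ and the outcomes of step 3. Let $\delta_X,\delta_Y$ be the infidelities of the two estimates. Each has expectation at most $kr/m\leq2r^2/m$. The output is $\ket{XA_X^\dagger}^{\otimes n}\ket{YA_Y^\dagger}^{\otimes n}$.

Put $X'=e^{i\theta}UW^\dagger X$, with $\theta$ chosen so that $\braket{\widehat X}{X'}\geq0$. Then $\norm{X'-\widehat X}_2^2\leq2\delta_X$. By \eqref{eq:AY},
\begin{align*}
 \big\|X'A_X^\dagger-\sqrt{X'X'^\dagger}\big\|_2
 &\leq\big\|(X'-\widehat X)A_X^\dagger\big\|_2+\Big\|\sqrt{\widehat X\widehat X^\dagger}-\sqrt{X'X'^\dagger}\Big\|_2\\
 &\leq(1+\sqrt2)\sqrt{2\delta_X}.
\end{align*}
Since $\sqrt{X'X'^\dagger}=UW^\dagger\sqrt\rho\,WU^\dagger$, multiplying on the left by the isometry $WU^\dagger$ gives
\[
 \big\|e^{i\theta}XA_X^\dagger-\sqrt\rho\,WU^\dagger\big\|_2^2\leq12\delta_X .
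\]
The infidelity of two unit vectors is at most their squared distance. Treating $Y$ in the same way, the output has fidelity at least $1-12n(\delta_X+\delta_Y)$ with $\ket{\sqrt\rho\,WU^\dagger}^{\otimes n}\ket{\sqrt\sigma\,WU^\dagger}^{\otimes n}$.

These comparison states average to $J_n(\rho,\sigma)$. Joint concavity and $\sqrt F\geq F$ show that the root fidelity of the averaged states is at least $1-48nr^2/m$. Taking $m=\lceil96nr^2/\eps\rceil$ finishes the proof.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
\subsection{Hard instances and a test}\label{sec:test}
Let $1\leq s\leq r/2$ be an integer, and fix a subspace $V\cong\C^{2s}$ of $\C^d$. For a rank-$s$ projector $P$ on $V$, put $Q=I_V-P$ and
\begin{equation}\label{eq:instance}
 \rho=P/s,\qquad\sigma=I_V/(2s).
\end{equation}
On these inputs, every purification has its data register in $V$. We may assume the same of the channel's output. Indeed, we can apply to each data register a channel into $V$ that fixes the states on $V$, and this does not decrease the fidelity. We also absorb the fixed state $\sigma^{\otimes N}$ into the channel. What remains is a channel $\Phi$ from $V^{\otimes N}$ to $\calH^{\otimes n}$, where
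\[
 \calH=V\otimes V\otimes\C^k\otimes\C^k
\]
holds one output pair. We call each factor $\calH$ a \emph{site}.

Let $S_{\rA}$ swap the two data registers of a site, and let $S_{\rB}$ swap its two purifying registers. Define the projectors
\[
 T=\tfrac14(I+S_{\rA})(I-S_{\rB}),\qquad R_0=T(P\otimes P),\qquad R_1=T(P\otimes Q+Q\otimes P).
\]
For unit vectors $\psi,\phi\in V\otimes\C^k$, expanding $T$ gives
\begin{equation}\label{eq:T}
 \tr\big(T(\psi\otimes\phi)\big)=\tfrac14\big(1+\tr(\psi_{\rA}\phi_{\rA})-\tr(\psi_{\rB}\phi_{\rB})-|\braket\psi\phi|^2\big).
\end{equation}
The \emph{$P$-test} measures $\{R_0,R_1,I-R_0-R_1\}$ on every site. It \emph{fails} if some site gives $R_0$. Its \emph{score} $\bm Z$ is zero if it fails, and is otherwise the number of sites giving $R_1$.

\begin{lemma}[Statistics of purifications]\label{lem:ideal}
Let $G\colon\C^k\to V$ satisfy $GG^\dagger=I_V$. Let $H$ be a unitary on the range of $P$, extended by zero, and put $\Delta=1-|\tr H|^2/s^2$. In the state
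\begin{equation}\label{eq:pair}
 \ket{HG/\sqrt s}\otimes\ket{G/\sqrt{2s}},
\end{equation}
the outcomes $R_0$ and $R_1$ have probabilities $\Delta/8$ and $1/8$.
\end{lemma}
\begin{proof}
The first data register lies in the range of $P$. Measuring $\{P,Q\}$ on the second leaves $\ket{PG/\sqrt s}$ or $\ket{QG/\sqrt s}$, each with probability $1/2$. In the first case both traces on the right of \eqref{eq:T} equal $1/s$, and the squared overlap is $1-\Delta$. In the second case all three terms vanish.
\end{proof}

The state $J_n(\rho,\sigma)$ is a mixture of $n$th tensor powers of \eqref{eq:pair} with $H=P$. It therefore never fails, and its score is distributed as $\mathrm{Bin}(n,1/8)$. The next proposition says that a channel can reach such a score only by failing with noticeable probability.

\begin{proposition}[Tradeoff between score and failure]\label{prop:tradeoff}
Let $\Phi$ be any channel from $V^{\otimes N}$ to $\calH^{\otimes n}$. Draw a uniformly random rank-$s$ projector $\bm P$ and run the $\bm P$-test on $\Phi((\bm P/s)^{\otimes N})$. Then
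\begin{equation}\label{eq:score}
 \E\bm Z\leq\frac{8N}{s^2}+\frac{16n}s+18 .
\end{equation}
If moreover $\E\bm Z\geq n/10$ and $\Pr[\mathrm{fail}]\leq\eta$, where $0<\eta\leq1/6000$, then
\begin{equation}\label{eq:tradeoff}
 N\geq\frac{ns^2}{6400\,\eta}.
\end{equation}
\end{proposition}

We first deduce the lower bounds from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Take $s=\lfloor r/2\rfloor\geq r/3$. Suppose $F_{\min}\geq1-\eps$. For every $P$, the output fails with probability at most $\eps$ by \eqref{eq:events}. Its expected score is at least $n(1/8-\sqrt\eps)\geq n/10$, because $0\leq\bm Z\leq n$ and the trace distance from $J_n$ is at most $\sqrt\eps$. Now \eqref{eq:tradeoff} gives (ii).

For (iii), consider the event $\bm Z\geq n/16$. By \eqref{eq:score} and Markov's inequality, there is a $P$ for which it has probability $p=O\big(\frac N{nr^2}+\frac1r+\frac1n\big)$ in the output state. By Chebyshev's inequality, its complement has probability at most $28/n$ in $J_n$. Monotonicity of the fidelity gives $\sqrt{F_{\min}}\leq\sqrt p+\sqrt{28/n}$.
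\end{proof}

\begin{remark}
The proof of (ii) also works when the output is within trace distance $\eps$ of $J_n$. It works as well when $J_n$ is replaced by any mixture of tensor powers of Uhlmann-optimal pairs, meaning purifications with $|\braket\psi\phi|^2=F(\rho,\sigma)$. On the inputs \eqref{eq:instance}, these are exactly the pairs \eqref{eq:pair} with $H$ a phase times $P$.
\end{remark}

\subsection{Representation theory basics}
The \emph{generators} of a unitary representation of $\mathrm U(D)$ are the operators $K_{uv}$ that represent the matrix units $e_{uv}$. They satisfy
\[
 K_{uv}^\dagger=K_{vu},\qquad[K_{uv},K_{u'v'}]=\delta_{vu'}K_{uv'}-\delta_{uv'}K_{u'v},
\]
and they add over tensor products. The next two lemmas are standard; proofs are in Appendix~\ref{app:facts}.

\begin{lemma}[Covariant dilation]\label{lem:dilation}
A covariant channel between finite-dimensional unitary representations $\calH_{\mathrm{in}}$ and $\calH_{\mathrm{out}}$ has a Stinespring isometry $\calH_{\mathrm{in}}\to\calH_{\mathrm{out}}\otimes(\overline{\calH_{\mathrm{out}}}\otimes\calH_{\mathrm{in}})$ that intertwines the group actions.
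\end{lemma}

\begin{lemma}[Casimir bounds]\label{lem:casimir}
Suppose that all weights of a finite-dimensional unitary representation of $\mathrm U(D)$ have entries in $[-q,p]$. Then for every $\mathcal I\subseteq\{1,\dots,D\}$,
\[
 \sum_{u,v\in\mathcal I}e_{uv}\otimes K_{uv}\preceq p+D,\qquad-\sum_{u,v\in\mathcal I}e_{uv}\otimes K_{vu}\preceq q+D,
\]
where the first tensor factor is $\C^{\mathcal I}$.
\end{lemma}

Let $V_\lambda$ be the irreducible representation of $\mathrm U(2s)$ with highest weight $\lambda$. By Schur--Weyl duality, $(P/s)^{\otimes N}$ is a mixture of unit vectors, each lying both in the range of $P^{\otimes N}$ and in an invariant subspace isomorphic to some $V_\lambda$. The label $\bm\lambda$ has the weak Schur sampling distribution. O'Donnell and Wright~\cite[Theorem~1.7]{OW16} show that $\E|\bm\lambda_1/N-1/s|\leq5/\sqrt N$. Since $2\sqrt N\leq N/s+s$, this gives
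\begin{equation}\label{eq:row}
 \E\bm\lambda_1\leq4N/s+3s .
\end{equation}

\subsection{Proof of the tradeoff}
We begin with an inequality for lowering operators. For bosonic annihilation operators and $\Lambda=1$, it says that a state with at most two particles has mean particle number at most two.

\begin{lemma}[Ladder inequality]\label{lem:ladder}
Let $(A_\alpha)$ be a finite family of operators on a finite-dimensional Hilbert space, and let $\Lambda\geq0$ satisfy
\begin{equation}\label{eq:commutator}
 \sum_{\alpha,\beta}\ket\alpha\!\bra\beta\otimes[A_\alpha,A_\beta^\dagger]\preceq\Lambda .
\end{equation}
If $A_\alpha A_\beta A_\gamma g=0$ for all $\alpha,\beta,\gamma$, then $\sum_\alpha\norm{A_\alpha g}^2\leq2\Lambda\norm g^2$.
\end{lemma}
\begin{proof}
For any vectors $h_\alpha$, \eqref{eq:commutator} and Cauchy--Schwarz give
\begin{align*}
 \Big\|\sum_\alpha A_\alpha^\dagger h_\alpha\Big\|^2
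 &=\sum_{\alpha,\beta}\langle h_\alpha,[A_\alpha,A_\beta^\dagger]h_\beta\rangle+\sum_{\alpha,\beta}\langle A_\beta h_\alpha,A_\alpha h_\beta\rangle\\
 &\leq\Lambda\sum_\alpha\norm{h_\alpha}^2+\sum_{\alpha,\beta}\norm{A_\beta h_\alpha}^2 .
\end{align*}
Put $w_1(v)=\sum_\alpha\norm{A_\alpha v}^2$ and $w_2(v)=\sum_{\alpha,\beta}\norm{A_\beta A_\alpha v}^2$. Taking $h_\alpha=A_\alpha v$, we obtain
\begin{equation}\label{eq:ladderstep}
 w_1(v)^2=\Big\langle v,\sum_\alpha A_\alpha^\dagger A_\alpha v\Big\rangle^2\leq\norm v^2\big(\Lambda w_1(v)+w_2(v)\big).
\end{equation}
For $v=A_\gamma g$ we have $w_2(v)=0$, so $w_1(v)\leq\Lambda\norm v^2$. Summing over $\gamma$ gives $w_2(g)\leq\Lambda w_1(g)$. The claim now follows from \eqref{eq:ladderstep} with $v=g$.
\end{proof}

From here on, $P$ projects onto the first $s$ basis vectors of $V$. The indices $a,a'$ range over $\{1,\dots,s\}$ and $b,b'$ over $\{s+1,\dots,2s\}$, and we write $\alpha=(a,b)$ and $\beta=(a',b')$. The group $\mathrm U(2s)$ acts on both data registers of a site and trivially on its purifying registers. Its generator $E_\alpha=e_{ab}\otimes I+I\otimes e_{ab}$ moves one data register from the range of $Q$ to the range of $P$. Hence
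\begin{equation}\label{eq:nilpotent}
 E_\alpha R_0=0,\qquad E_\alpha E_\beta E_\gamma=0 .
\end{equation}
Define $B_\alpha=R_0E_\alpha=T(e_{ab}\otimes P+P\otimes e_{ab})$. On $\C^s\otimes\C^s\otimes\calH$, whose first two factors carry the indices $a$ and $b$, define for $t=1,2$
\[
 \Gamma_t=\sum_{a,a'}\ket a\!\bra{a'}\otimes I\otimes(e_{aa'})_t\succeq0 .
\]
The subscript $t$ indicates which data register is acted on.

\begin{lemma}[One-site estimates]\label{lem:site}
We have
\[
 \sum_\alpha B_\alpha^\dagger B_\alpha=(s+1)R_1,\qquad\sum_{\alpha,\beta}\ket\alpha\!\bra\beta\otimes B_\beta^\dagger B_\alpha\preceq2+\Gamma_1+\Gamma_2 .
\]
\end{lemma}
\begin{proof}
Multiply out, and apply $T=TS_{\rA}$ to the two cross terms. Since $S_{\rA}(e_{b'a'}\otimes e_{ab})=e_{aa'}\otimes e_{b'b}$, this gives
\[
 B_\beta^\dagger B_\alpha=T\big[(\delta_{aa'}P+e_{aa'})\otimes e_{b'b}+e_{b'b}\otimes(\delta_{aa'}P+e_{aa'})\big].
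\]
Summing over $\alpha=\beta$ proves the first claim.

For the second, let $\Xi_t=\sum_{b,b'}I\otimes\ket b\!\bra{b'}\otimes(e_{b'b})_t$. This is a swap restricted to a subspace, so $\Xi_t\preceq1$. The operator to be bounded equals
\[
 T\big[(P_1+\Gamma_1)\Xi_2+(P_2+\Gamma_2)\Xi_1\big].
\]
In each product the two factors act on different registers and the first is positive semidefinite. So the bracket is at most $2+\Gamma_1+\Gamma_2$. The bracket and this positive semidefinite upper bound both commute with the projector $T$, and the claim follows.
\end{proof}

The next lemma is the main step. Superscripts in parentheses label sites.

\begin{lemma}[Tradeoff for a fixed Young diagram]\label{lem:fixed}
Let $\lambda$ be a partition with at most $2s$ rows. Let $f\in\calH^{\otimes n}\otimes\overline{\calH^{\otimes n}}\otimes V_\lambda$ be a unit vector that is annihilated by the generators of this representation with indices $(a,b)$, for all $a\leq s<b$. Then the $P$-test on the factor $\calH^{\otimes n}$ satisfies
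\[
 \E\bm Z\leq\frac{2\Lambda}s\Pr[\mathrm{fail}],\qquad\text{where }\Lambda=\lambda_1+8n+6s .
\]
\end{lemma}
\begin{proof}
Fix a site $j$, and let $\Pi=\prod_{i<j}(I-R_0^{(i)})$ project onto the event that no earlier site fails. We will show that
\begin{equation}\label{eq:hazard}
 (s+1)\,\norm{R_1^{(j)}\Pi f}^2\leq2\Lambda\,\norm{R_0^{(j)}\Pi f}^2 .
\end{equation}
The squared norm on the right is the probability that the first failure occurs at site $j$. The one on the left is at least the probability that site $j$ gives $R_1$ and no site fails. So summing \eqref{eq:hazard} over $j$ proves the lemma.

\emph{The lowering operators.} Let $K_{uv}$ be the generators acting on all tensor factors except site $j$. They commute with every operator on site $j$, and by hypothesis
\begin{equation}\label{eq:killed}
 K_\alpha f=-E_\alpha^{(j)}f .
\end{equation}
For $i<j$, the operator $K_\alpha-E_\alpha^{(i)}$ commutes with $R_0^{(i)}$, and $E_\alpha^{(i)}R_0^{(i)}=0$. Thus $K_\alpha$ preserves the range of $R_0^{(i)}$. These ranges span the kernel of $\Pi$, so
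\begin{equation}\label{eq:quotient}
 \Pi K_\alpha=\Pi K_\alpha\Pi .
\end{equation}
Let $A_\alpha=\Pi K_\alpha\Pi$, viewed as an operator on the range of $\Pi$, and let $g=R_0^{(j)}\Pi f$. By \eqref{eq:quotient}, \eqref{eq:killed}, and \eqref{eq:nilpotent},
\begin{align*}
 A_\alpha g&=R_0^{(j)}\Pi K_\alpha f=-B_\alpha^{(j)}\Pi f,\\
 A_\alpha A_\beta A_\gamma g&=R_0^{(j)}\Pi K_\alpha K_\beta K_\gamma f=-R_0^{(j)}\Pi E_\gamma^{(j)}E_\beta^{(j)}E_\alpha^{(j)}f=0 .
\end{align*}
By Lemma~\ref{lem:site}, $\sum_\alpha\norm{A_\alpha g}^2$ is the left side of \eqref{eq:hazard}. Therefore \eqref{eq:hazard} follows from Lemma~\ref{lem:ladder} once we verify \eqref{eq:commutator}.

\emph{The commutators.} By \eqref{eq:quotient},
\[
 [A_\alpha,A_\beta^\dagger]=\Pi[K_\alpha,K_\beta^\dagger]\Pi+\Pi K_\beta^\dagger(I-\Pi)K_\alpha\Pi .
\]
Only the terms of $K_\alpha$ on sites $i<j$ can leave the range of $\Pi$, so $(I-\Pi)K_\alpha\Pi=\sum_{i<j}B_\alpha^{(i)}\Pi$. The $i$th summand maps into the subspace in which $i$ is the only failing site before $j$. These subspaces are mutually orthogonal, and hence
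\begin{equation}\label{eq:twoterms}
 [A_\alpha,A_\beta^\dagger]=\Pi\Big([K_\alpha,K_\beta^\dagger]+\sum_{i<j}(B_\beta^\dagger B_\alpha)^{(i)}\Big)\Pi .
\end{equation}

For the first term, $[K_\alpha,K_\beta^\dagger]=\delta_{bb'}K_{aa'}-\delta_{aa'}K_{b'b}$. The $K_{uv}$ act on a multiple of $V^{\otimes2(n-1)}\otimes\overline V^{\otimes2n}\otimes V_\lambda$, whose weights have entries in $[-2n,\lambda_1+2n]$. The two bounds of Lemma~\ref{lem:casimir} give
\[
 \sum_{\alpha,\beta}\ket\alpha\!\bra\beta\otimes[K_\alpha,K_\beta^\dagger]\preceq(\lambda_1+2n+2s)+(2n+2s).
\]
For the second term, apply Lemma~\ref{lem:site}, followed by the first bound of Lemma~\ref{lem:casimir} for the representation $V^{\otimes2(j-1)}$:
\[
 \sum_{i<j}\sum_{\alpha,\beta}\ket\alpha\!\bra\beta\otimes(B_\beta^\dagger B_\alpha)^{(i)}\preceq2n+\sum_{i<j}\big(\Gamma_1^{(i)}+\Gamma_2^{(i)}\big)\preceq2n+(2n+2s).
\]
The two bounds add up to $\Lambda$. With \eqref{eq:twoterms}, this proves \eqref{eq:commutator}.
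\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Twirl $\Phi$: apply $\bm U^{\otimes N}$ to its input and $\bm U^\dagger$ to each output data register, for a Haar-random $\bm U\in\mathrm U(2s)$. The resulting channel is covariant. Its test statistics for the fixed projector $P$ are those of $\Phi$ for a random projector.

Decompose $(P/s)^{\otimes N}$ into pure states as in the paragraph before \eqref{eq:row}. Each of them lies in the range of $P^{\otimes N}$, so it is annihilated by the generators with indices $(a,b)$. Each also lies in an invariant subspace isomorphic to some $V_\lambda$. Restrict the twirled channel to that subspace and apply Lemma~\ref{lem:dilation}. The dilated output is then a vector $f$ as in Lemma~\ref{lem:fixed}. Consequently
\begin{equation}\label{eq:conditional}
 \E[\bm Z\mid\bm\lambda]\leq\frac{2(\bm\lambda_1+8n+6s)}s\,\Pr[\mathrm{fail}\mid\bm\lambda].
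\end{equation}
Bounding the probability by one and using \eqref{eq:row} gives \eqref{eq:score}.

For \eqref{eq:tradeoff}, Markov's inequality shows that $\bm\lambda_1\leq80N/s+60s$ except with probability at most $1/20$. Use \eqref{eq:conditional} when this bound holds, and $\bm Z\leq n$ when it does not. We get
\[
 \frac n{10}\leq\E\bm Z\leq\frac n{20}+\eta\Big(\frac{160N}{s^2}+132+\frac{16n}s\Big)\leq\frac n{20}+\frac{160\eta N}{s^2}+148\eta n .
\]
Since $148\eta\leq1/40$, it follows that $160\eta N/s^2\geq n/40$.
\end{proof}

\section{Other notions of joint purification}\label{sec:other}
When $\rho$ or $\sigma$ has a repeated eigenvalue, \eqref{eq:aligned} allows an arbitrary rotation within the eigenspace. This freedom disappears under a small perturbation of the input, which a channel on finitely many copies barely notices. The following lemma makes this precise.

\begin{lemma}[Perturbing a flat spectrum]\label{lem:limit}
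Suppose a channel prepares $n$ untransposed pairs with error $\eps$. Let $\rho$ and $\sigma$ be maximally mixed on subspaces of dimension at most $r$, and let $\omega$ be the output on these states. Let $(x_a)$ and $(y_b)$ be any orthonormal bases of the two subspaces. Then $\omega$ has fidelity at least $1-\eps$ with a mixture of states $\psi^{\otimes n}\otimes\phi^{\otimes n}$, in which every pair $(\psi,\phi)$ purifies $(\rho,\sigma)$ and has a frame $W$ with
\begin{equation}\label{eq:steer}
 (\bra{x_a}\otimes I)\ket\psi\in\C\,W^\dagger x_a,\qquad(\bra{y_b}\otimes I)\ket\phi\in\C\,W^\dagger y_b\qquad\text{for all }a,b .
\end{equation}
For aligned pairs the same holds with $\overline{W^\dagger x_a}$ and $\overline{W^\dagger y_b}$ on the right.
\end{lemma}
\begin{proof}
Choose states $\rho_t\to\rho$ and $\sigma_t\to\sigma$ with the same supports as $\rho$ and $\sigma$, with eigenbases $(x_a)$ and $(y_b)$, and with simple nonzero eigenvalues. Let $(\psi,\phi)$ be an untransposed pair for them. By the Schmidt decomposition, $(\bra{x_a}\otimes I)\ket\psi$ is an eigenvector of $\psi_{\rB}=W^\dagger\rho_tW$ with eigenvalue $\bra{x_a}\rho_t\ket{x_a}$. This eigenvalue is simple, so the vector is a multiple of $W^\dagger x_a$. The same argument applies to $\phi$. For an aligned pair the eigenvectors are conjugated.

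The pairs of unit vectors that satisfy \eqref{eq:steer} for some frame form a compact set, which does not depend on $t$. The mixing measures promised for $(\rho_t,\sigma_t)$ live on this set, so a subsequence converges weakly. The limit is supported on purifications of $(\rho,\sigma)$. Continuity of the channel and of the fidelity gives the claim.
\end{proof}

The state $\omega$ does not depend on the bases. So the mixtures obtained from any two choices of bases are within purified distance $2\sqrt\eps$ of each other. By \eqref{eq:events}, \emph{an event that has probability zero in one of them has probability at most $4\eps$ in any other}.

\subsection{Lower bound for arbitrary aligned pairs}
We return to the inputs \eqref{eq:instance}. For an orthonormal basis $x=(x_1,\dots,x_s)$ of the range of $P$, define the \emph{$x$-test} as follows. Measure all $2n$ data registers with $\{\proj{x_1},\dots,\proj{x_s},Q\}$. Let $\bm u_a$ and $\bm v_a$ count the outcomes $x_a$ among the copies of $\rho$ and of $\sigma$, respectively. For each $a$, match $\min\{\bm u_a,\bm v_a\}$ of these copies of $\rho$ with as many of these copies of $\sigma$, and measure the swap on each matched pair of purifying registers. The test \emph{rejects} if any outcome is $-1$.

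\begin{lemma}[Comparing the two tests]\label{lem:compare}
Let $n\geq s$. For the $n$th tensor power of a state \eqref{eq:pair} and a Haar-random basis $\bm x$,
\[
 \Pr[\text{the $P$-test fails}]\leq135\Pr[\text{the $\bm x$-test rejects}].
\]
\end{lemma}
\begin{proof}
Fix $x$, and put
\[
 \delta_a=1-|\bra{x_a}H\ket{x_a}|^2,\qquad\kappa=n/s\geq1,\qquad\mu=\kappa\sum_a\delta_a,\qquad\bm M=\sum_a\delta_a\min\{\bm u_a,\bm v_a\}.
\]
Given the data outcomes, the swap measurements are independent, and one with label $a$ gives $-1$ with probability $\delta_a/2$. So the conditional rejection probability is at least $1-e^{-\bm M/2}\geq\bm M/(2+\bm M)$.

The counts $\bm u_a$ and $\bm v_a$ are independent binomials with means $\kappa$ and $\kappa/2$. By Cauchy--Schwarz,
\[
 \E\min\{\bm u_a,\bm v_a\}\geq\frac{(\E\bm u_a\bm v_a)^2}{\E[\bm u_a\bm v_a(\bm u_a+\bm v_a)]}\geq\frac{\kappa^4/4}{\kappa^2+3\kappa^3/4}\geq\frac\kappa7 .
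\]
Hence $\E\bm M\geq\mu/7$. Also $\bm M\leq\sum_a\delta_a\bm u_a$, which is a sum of $n$ independent variables in $[0,1]$ with total mean $\mu$. Therefore $\E[\bm M(2+\bm M)]\leq3\mu+\mu^2$. For $\mu>0$, Cauchy--Schwarz now gives
\[
 \Pr[\text{the $x$-test rejects}]\geq\frac{(\E\bm M)^2}{\E[\bm M(2+\bm M)]}\geq\frac{\mu}{49(3+\mu)},
\]
and the final bound is trivial for $\mu=0$.

For every basis, $\frac1s\sum_a|\bra{x_a}H\ket{x_a}|^2\geq|\tr H|^2/s^2$, so $\mu\leq n\Delta$. For a Haar-random basis,
\[
 \E|\bra{\bm x_a}H\ket{\bm x_a}|^2=\frac{s+|\tr H|^2}{s(s+1)},
\]
so the mean of $\mu$ is $n\Delta s/(s+1)\geq n\Delta/2$. The average rejection probability is thus at least $n\Delta/(98(3+n\Delta))$. By Lemma~\ref{lem:ideal}, the $P$-test fails with probability at most
\[
 \min\{1,n\Delta/8\}\leq\frac{11}8\cdot\frac{n\Delta}{3+n\Delta}.
\]
Since $98\cdot11/8\leq135$, the lemma follows.
\end{proof}

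\begin{proof}[Proof of Theorem~\ref{thm:other}(i)]
Take $s=\min\{n,\lfloor r/2\rfloor\}\geq\min\{n,r\}/3$. Fix $P$ and let $\omega$ be the output on \eqref{eq:instance}. For an orthonormal basis $x$ of the range of $P$, apply Lemma~\ref{lem:limit} with $y$ an extension of $x$ to a basis of $V$. Call the resulting mixture $\omega_x$.

For each pair in $\omega_x$, the vectors $(\bra{x_a}\otimes I)\ket\psi$ and $(\bra{x_a}\otimes I)\ket\phi$ are parallel for every $a\leq s$. So the $x$-test never rejects $\omega_x$. Also, each such pair has the form \eqref{eq:pair}, with $H$ diagonal in the basis $x$.

Fix one basis $x^0$. For every $x$, the $x$-test rejects $\omega_{x^0}$ with probability at most $4\eps$. By Lemma~\ref{lem:compare}, $\omega_{x^0}$ fails the $P$-test with probability at most $540\eps$. By Lemma~\ref{lem:ideal}, its expected score is then at least $n(1/8-540\eps)$.

Now pass from $\omega_{x^0}$ to $\omega$, after mapping the data registers into $V$ as in Section~\ref{sec:test}. By \eqref{eq:events}, the failure probability is at most $(\sqrt{540}+1)^2\eps\leq600\eps$. The expected score is at least $n(1/8-540\eps-\sqrt\eps)\geq n/10$. This holds for every $P$, so \eqref{eq:tradeoff} applies with $\eta=600\eps$.
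\end{proof}

\subsection{Impossibility without the transpose}
We use the Bargmann invariant~\cite{Bar64} of four unit vectors,
\[
 \tau(z_1,z_2,z_3,z_4)=\braket{z_1}{z_2}\braket{z_2}{z_3}\braket{z_3}{z_4}\braket{z_4}{z_1}.
\]
It is the expectation of a cyclic shift $S_4$ in the state $z_1\otimes z_2\otimes z_3\otimes z_4$. It is unchanged by phases and by linear isometries, and is conjugated by antilinear isometries.

\begin{proof}[Proof of Theorem~\ref{thm:other}(ii)]
Suppose such a channel exists. By discarding outputs we may take $n=2$. Let $\rho=\sigma$ be maximally mixed on $\C^3\subseteq\C^d$. For bases $x,y$ of $\C^3$, let $\omega_{x,y}$ be the mixture given by Lemma~\ref{lem:limit}. We study $\omega_{x,y}$ for the standard basis $x$ and the Fourier basis $y_b=3^{-1/2}\sum_a\zeta^{(a-1)(b-1)}x_a$, where $\zeta=e^{2\pi i/3}$.

We first show that $\psi$ and $\phi$ nearly coincide. Let $z$ be any orthonormal basis of $\C^3$. On one site, consider the event that both data registers are found in the state $z_1$ and the purifying registers are antisymmetric. By \eqref{eq:steer} it has probability zero in $\omega_{z,z}$, and hence at most $4\eps$ in $\omega_{x,y}$. The Haar average of $\proj{z_1}^{\otimes2}$ is $(I+S_{\rA})/12$, so $T$ has expectation at most $24\eps$ in $\omega_{x,y}$.

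For every pair in this mixture, \eqref{eq:steer} shows that $\psi_{\rB}$ and $\phi_{\rB}$ are both maximally mixed on $W^\dagger\C^3$. So \eqref{eq:T} gives $\E[1-|\braket{\bm\psi}{\bm\phi}|^2]\leq96\eps$. Let $\omega'=\E\bm\psi^{\otimes4}$ be the mixture obtained by replacing $\phi$ with $\psi$. Then
\begin{equation}\label{eq:close}
 \norm{\omega_{x,y}-\omega'}_1\leq2\E\sqrt{1-|\braket{\bm\psi}{\bm\phi}|^4}\leq2\sqrt{192\eps}\leq28\sqrt\eps .
\end{equation}

Next we distinguish these two states. Order the four copies as $\psi,\phi,\psi,\phi$, and consider the operator of norm one
\[
 O=\big(\proj{x_1}\otimes\proj{y_1}\otimes\proj{x_2}\otimes\proj{y_2}\big)_{\rA}\otimes(S_4)_{\rB}.
\]
We have $\tau(x_1,y_1,x_2,y_2)=\zeta/9$. The map $W^\dagger$ is a linear isometry on $\C^3$, so \eqref{eq:steer} gives $\tr(O\omega_{x,y})=3^{-4}\zeta/9$. On the other hand, for any purification $\psi$ of $\rho$, the map $z\mapsto\sqrt3(\bra z\otimes I)\ket\psi$ is an antilinear isometry on $\C^3$. So $\tr(O\omega')=3^{-4}\overline\zeta/9$. By \eqref{eq:close}, $\sqrt3/729\leq28\sqrt\eps$, which is false for $\eps\leq10^{-9}$.
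\end{proof}

\subsection{Matching only the marginals}
The lower bound below combines the swap observable from~\cite[Section~3.3]{LT26} with a degree count.

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
If $N\geq2n$, output $n$ copies of each state as the data. Apply $\calR$ to $n$ further copies of each to fill the purifying registers.

Conversely, suppose the channel exists. Let $\sigma=\proj1$, and let $\rho$ be the pure state $\cos\theta\ket1+\sin\theta\ket2$. The data marginal of the output is pure, so the output is the product of its two marginals. Consider the observable that acts as $\proj1^{\otimes n}$ on the data registers of $\rho$ and swaps the two groups of $n$ purifying registers. For any $\nu$, its expectation is
\[
 \cos^{2n}\theta\cdot\big(\tr(\rho\sigma)\big)^n=\cos^{4n}\theta .
\]
This trigonometric polynomial has degree $4n$. It is also a linear function of $\rho^{\otimes N}$, whose entries are trigonometric polynomials of degree at most $2N$. Hence $N\geq2n$.
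\end{proof}

\appendix
\section{Miscellaneous facts}\label{app:facts}
\begin{proof}[Proof of Lemma~\ref{lem:dilation}]
The unnormalized Choi operator $\Omega$ of a covariant channel commutes with the group action on $\overline{\calH_{\mathrm{in}}}\otimes\calH_{\mathrm{out}}$, and so does $\sqrt\Omega$. Hence
\[
 \ket{\sqrt\Omega}\in(\overline{\calH_{\mathrm{in}}}\otimes\calH_{\mathrm{out}})\otimes(\calH_{\mathrm{in}}\otimes\overline{\calH_{\mathrm{out}}})
\]
is an invariant vector. Pairing its first factor with the input defines an intertwiner from $\calH_{\mathrm{in}}$ to the other three factors. This map is a Stinespring isometry for the channel because $\ket{\sqrt\Omega}$ purifies $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:casimir}]
By complete reducibility and compression, it suffices to treat $\mathcal I=\{1,\dots,D\}$ and an irreducible representation $V_\mu$. The Casimir operator $\sum_{u,v}K_{uv}K_{vu}$ acts on $V_\mu$ as the scalar $\sum_i\mu_i(\mu_i+D+1-2i)$. On $\C^D$ and on its conjugate this scalar is $D$.

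On $\C^D\otimes V_\mu$, the operator $\sum_{u,v}e_{uv}\otimes K_{vu}$ is half the difference between the total Casimir operator and the sum of the two individual ones. Each irreducible component is obtained by increasing one entry $\mu_i$ by one, and on that component the operator equals $\mu_i+1-i\geq-q-D$.

On $\overline{\C^D}$, the matrix unit $e_{uv}$ is represented by $-e_{vu}$. The same half difference on $\overline{\C^D}\otimes V_\mu$ is therefore $-\sum_{u,v}e_{uv}\otimes K_{uv}$. Each component is obtained by decreasing one entry $\mu_i$ by one, and there the half difference equals $-(\mu_i+D-i)\geq-p-D$.
\end{proof}

\end{document}
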